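\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{\mbox{\,$\blacksquare$}\par\medskip}

\begin{document}

\title{Age of Gossip on a Grid: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ nodes on a wrap-around square grid that follow a source through Poisson push gossip. The source creates versions at rate $\lambda_e$. The source and each node transmit at total rate $\lambda$, split evenly among their recipients. Srivastava and Ulukus showed that the limiting average version age of a node in this network is $O(n^{\frac{1}{3}})$, and Maranzatto and Michelen gave another proof by first passage percolation. We give a short, self-contained proof of the explicit bound $6\frac{\lambda_e}{\lambda}n^{\frac{1}{3}}$. It rests on one observation: adding all the neighbors of a set to that set lowers its average age by at most $4\frac{\lambda_e}{\lambda}$. The proof uses no isoperimetric inequality, time reversal, coupling or tail estimate.
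\end{abstract}

\section{Introduction}
A device that tracks a changing process is useful only while its information is recent. Age of information \cite{kaul12,survey21} measures this in units of time. When the process changes in discrete steps, it is natural to count instead how many steps the device has missed. This count is the version age.

Yates \cite{yates21} derived linear equations for the average version ages of sets of nodes in a Poisson gossip network, and obtained an age of $O(\log n)$ for the fully-connected network. Reference \cite{buyukates21} obtains $O(n^{\frac{1}{2}})$ for the ring. Srivastava and Ulukus \cite{grid23} proved the bound $O(n^{\frac{1}{3}})$ for the square grid, and treated rectangular grids in \cite{tradeoff24}. They grow a set one node at a time, control its boundary with an edge-isoperimetric inequality, and estimate the resulting sums of products.

The simplest earlier proof that we know, and the closest to ours, is due to Maranzatto and Michelen \cite{fpp24}. By reversing time and coupling the Poisson clocks with Dijkstra's algorithm, they identify the age of information in distribution with a first passage time. They bound this time by integrating a tail estimate for sums of exponential random variables, and note that the result transfers to version age. Their theorem covers all graphs of bounded degree and includes a matching lower bound. We take from \cite{fpp24} the idea of balancing the radius of a ball against the rate at which the source updates that ball. Reference \cite{renewal26} uses a similar balance along sample paths for rings with non-Poisson updates.

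In this paper, we show that this balance can be read directly from Yates's equations. Their terms are nonnegative and add up to $\lambda_e$. The source term shows that a large ball has small age. The gossip terms show that consecutive balls have nearly the same age. A telescoping sum then gives the theorem of \cite{grid23}, with a smaller constant and without assuming that $n$ is large.

\section{System Model and the Version Age Metric}
A source serves a set $\mathcal{N}$ of $n$ nodes. The version age $X_i(t)$ is the number of versions by which node $i$ trails the source at time $t$. The initial ages are arbitrary fixed nonnegative integers. The ages are driven by independent Poisson clocks of three kinds, where $\lambda_e,\lambda>0$:
\begin{itemize}
    \item At rate $\lambda_e$, the source creates a version, and every $X_i$ grows by $1$.
    \item For each node $j$, at rate $\frac{\lambda}{n}$, the source updates $j$, and $X_j$ becomes $0$.
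    \item For each ordered pair of nodes $i\neq j$, at rate $\lambda_{ij}\geq 0$, node $i$ pushes to $j$, and $X_j$ becomes $\min\{X_i,X_j\}$.
\end{itemize}

In the \emph{grid network}, $\mathcal{N}=(\mathbb{Z}/m\mathbb{Z})^2$ and $n=m^2$, with $m\geq 3$ so that each node has four distinct neighbors. Here $\lambda_{ij}=\frac{\lambda}{4}$ if $i-j\in\{(\pm1,0),(0,\pm1)\}$, and $\lambda_{ij}=0$ otherwise.

For a nonempty set $S\subseteq\mathcal{N}$, let
\begin{align}
    X_S(t)=\min_{j\in S}X_j(t), \qquad v_S=\lim_{t\to\infty}\mathbb{E}[X_S(t)].
\end{align}
The existence of the limit is checked below. For $i\notin S$, let $\lambda_i(S)=\sum_{j\in S}\lambda_{ij}$, and let $N(S)=\{i\notin S:\lambda_i(S)>0\}$ be the set of neighbors of $S$. On the grid, $v_{\{j\}}$ does not depend on $j$, and we write it as $v_1$.

\section{Version Age in a Grid}
We start from the recursion of Yates \cite[Thm.~1]{yates21}, arranged as in \cite{grid23}. For every nonempty $S$,
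\begin{align}
    \lambda_e=\frac{\lambda|S|}{n}\,v_S+\sum_{i\in N(S)}\lambda_i(S)\left(v_S-v_{S\cup\{i\}}\right). \label{balance}
\end{align}
It says that, in the long run, $X_S$ rises and falls at the same average rate.

For completeness, we recall why \eqref{balance} holds. The process $X_S$ can change in only three ways. It grows by $1$ at rate $\lambda_e$, becomes $0$ at rate $\frac{\lambda|S|}{n}$, and becomes $X_{S\cup\{i\}}$ at rate $\lambda_i(S)$ for each $i\in N(S)$. Hence its mean $u_S(t)$, which is at most $X_S(0)+\lambda_e t$, satisfies
\begin{align}
    u_S'=\lambda_e-\frac{\lambda|S|}{n}\,u_S-\sum_{i\in N(S)}\lambda_i(S)\left(u_S-u_{S\cup\{i\}}\right).
\end{align}
This has the form $u_S'=b(t)-cu_S$, where $c>0$ is constant and $b(t)$ involves only larger sets. By downward induction on $|S|$, $b(t)$ has a finite limit $b$, and so $u_S(t)\to b/c$. Thus $v_S$ exists and satisfies \eqref{balance}.

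In Section~\ref{general}, we draw two bounds from \eqref{balance} (Lemma~\ref{lem}). In Section~\ref{grid}, we apply them to balls in the grid (Theorem~\ref{thm}).

\subsection{Two Upper Bounds for $v_S$ in a General Network}\label{general}

\begin{lemma}\label{lem}
Suppose that every nonzero rate $\lambda_{ij}$ is at least $\mu>0$. Then, for every nonempty set $S$,
\begin{align}
    v_S\leq\frac{\lambda_e}{\lambda}\,\frac{n}{|S|}
    \qquad\text{and}\qquad
    v_S\leq v_{S\cup N(S)}+\frac{\lambda_e}{\mu}. \label{two}
\end{align}
\end{lemma}

\begin{Proof}
Since $X_S\geq X_{S\cup\{i\}}\geq0$, every term on the right of \eqref{balance} is nonnegative. Keeping only the first term gives the first bound.

For the second bound, note that at all times,
\begin{align}
    X_S-X_{S\cup N(S)}\leq\sum_{i\in N(S)}\left(X_S-X_{S\cup\{i\}}\right). \label{key}
\end{align}
Indeed, take a node of least age in $S\cup N(S)$. If it lies in $S$, the left side is $0$. If it lies in $N(S)$, the left side equals one of the summands. Taking expectations, letting $t\to\infty$, and then using $\lambda_i(S)\geq\mu$ and \eqref{balance}, we get
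\begin{align}
    v_S-v_{S\cup N(S)}\leq\sum_{i\in N(S)}\left(v_S-v_{S\cup\{i\}}\right)\leq\frac{\lambda_e}{\mu},
\end{align}
as claimed.
\end{Proof}

\subsection{An Upper Bound for $v_1$ in a Grid}\label{grid}

\begin{theorem}\label{thm}
In the grid network with $n=m^2$ nodes, $m\geq3$,
\begin{align}
    v_1\leq 6\,\frac{\lambda_e}{\lambda}\,n^{\frac{1}{3}}.
\end{align}
In particular, for fixed $\lambda_e$ and $\lambda$, we have $v_1=O(n^{\frac{1}{3}})$.
\end{theorem}

\begin{Proof}
Let $B_k$ be the set of nodes within $k$ hops of $(0,0)$, so that $v_{B_0}=v_1$ and $B_{k+1}=B_k\cup N(B_k)$. Apply the second bound in \eqref{two}, with $\mu=\frac{\lambda}{4}$, to $B_0,\ldots,B_{r-1}$, and then apply the first bound to $B_r$. For every integer $r\geq0$, this gives
\begin{align}
    v_1\leq 4r\,\frac{\lambda_e}{\lambda}+v_{B_r}\leq\frac{\lambda_e}{\lambda}\left(4r+\frac{n}{|B_r|}\right). \label{ball}
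\end{align}
Take $r=\lfloor n^{\frac{1}{3}}\rfloor$. Since $r<m$, the integer pairs $(x,y)$ with $x,y\geq0$ and $x+y\leq r$ are distinct nodes of $B_r$. Therefore $|B_r|\geq\frac{1}{2}(r+1)(r+2)\geq\frac{1}{2}n^{\frac{2}{3}}$, and the expression in parentheses in \eqref{ball} is at most $4n^{\frac{1}{3}}+2n^{\frac{1}{3}}$.
\end{Proof}

\section{Discussion}

\begin{remark}
The step that shortens the proof is \eqref{key}. It is the familiar fact that a maximum of nonnegative numbers is at most their sum, but we have not seen it combined with \eqref{balance}. In \cite{grid23}, the set $S$ is replaced by the oldest of the sets $S\cup\{i\}$. The shape of that set is unknown, so a boundary estimate is needed for all shapes and sizes. With \eqref{key}, we add all neighbors at once and meet only balls. We also stop after $\lfloor n^{\frac{1}{3}}\rfloor$ steps, so the wrap-around needs no case analysis.
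\end{remark}

\begin{remark}\label{constant}
The constant $6$ is below the asymptotic constant $6.5188$ of \cite{grid23}, and counting the whole ball lowers it further. If $2r+1\leq m$, then $|B_r|=2r^2+2r+1$. For large $n$ we may therefore take $r=\lceil(n/4)^{\frac{1}{3}}\rceil$ in \eqref{ball}, which gives
\begin{align}
    v_1\leq\frac{\lambda_e}{\lambda}\left(6\left(\frac{n}{4}\right)^{\frac{1}{3}}+4\right)\leq\frac{\lambda_e}{\lambda}\left(3.78\,n^{\frac{1}{3}}+4\right).
\end{align}
The exponent $\frac{1}{3}$ is optimal by the lower bound in \cite{fpp24}, which we do not reprove.
\end{remark}

\begin{remark}
Consider any connected undirected graph with maximum degree $\Delta\geq1$, in which each node splits rate $\lambda$ evenly among its neighbors. Lemma~\ref{lem} applies with $\mu=\frac{\lambda}{\Delta}$. For the balls $B_r$ around a node $j$, the argument for \eqref{ball} gives
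\begin{align}
    v_{\{j\}}\leq\frac{\lambda_e}{\lambda}\left(\Delta r+\frac{n}{|B_r|}\right). \label{anygraph}
\end{align}
If $r_*$ is the least $r$ with $r|B_r|\geq n$, then $v_{\{j\}}\leq(\Delta+1)\frac{\lambda_e}{\lambda}r_*$. This is the $t\to\infty$ form of the upper bound in \cite[Thm.~1]{fpp24}, with $\Delta+1$ in place of $3\Delta$.
\end{remark}

\begin{remark}
On the $d$-dimensional wrap-around grid with $n=m^d$ and $m\geq3$, we have $\Delta=2d$. For $r=\lfloor n^{\frac{1}{d+1}}\rfloor<m$, counting points with nonnegative coordinates gives $|B_r|\geq\binom{r+d}{d}\geq n^{\frac{d}{d+1}}/d!$. Then \eqref{anygraph} yields
\begin{align}
    v_1\leq(2d+d!)\,\frac{\lambda_e}{\lambda}\,n^{\frac{1}{d+1}}.
\end{align}
For fixed $d$, this order was conjectured in \cite{grid23} and proved in \cite{fpp24}.
\end{remark}

\section{Numerical Results}
Table~\ref{tab} evaluates \eqref{ball} for $\lambda_e=\lambda=1$, using the ball sizes in Remark~\ref{constant}. For comparison, it lists the asymptotic bound of \cite{grid23} and the curve $1.45n^{\frac{1}{3}}$ that was fitted to simulations there. We ran no new simulations. At these sizes, \eqref{ball} is a little over half of the earlier bound, and about $2.3$ to $2.5$ times the fitted value.

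\begin{table}[h]
\centering
\caption{Upper bounds on $v_1$ and the fitted curve of \cite{grid23}.}
\label{tab}
\begin{tabular}{ccccc}
\hline
$n$ & $r$ & bound \eqref{ball} & $6.5188\,n^{1/3}$ & $1.45\,n^{1/3}$\\
\hline
$100$   & $2$  & $15.7$ & $30.3$  & $6.7$\\
$2500$  & $8$  & $49.2$ & $88.5$  & $19.7$\\
$10000$ & $13$ & $79.4$ & $140.4$ & $31.2$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
We proved that, under Poisson push gossip on the wrap-around square grid, the limiting average version age of a node is at most $6\frac{\lambda_e}{\lambda}n^{\frac{1}{3}}$. Each layer added to a ball lowers its average age by at most $4\frac{\lambda_e}{\lambda}$, and the source alone keeps the average age of a ball of radius $\lfloor n^{\frac{1}{3}}\rfloor$ at or below $2\frac{\lambda_e}{\lambda}n^{\frac{1}{3}}$. Both facts come from the single balance equation \eqref{balance}.

\end{document}
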